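\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newcommand{\AoI}{\mathsf{AoI}}
\newcommand{\GE}{\mathsf{GE}}
\newcommand{\MDS}{\mathsf{MDS}}
\newcommand{\Blk}{\mathsf{Blk}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Buf}{\mathsf{Buf}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\be}{\boldsymbol{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Second-Order Coding Gain for Age of Information with Many Sources: Block, Sliding-Window and Finite-Buffer Codes over an Erasure Channel}
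\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the age of information ($\AoI$) of $K$ sources whose updates are sent by an aggregator, without feedback, over a fixed nondegenerate Gilbert--Elliott ($\GE$) packet erasure channel. Updates are independent uniform packets and must be recovered exactly. Singhvi and Mankar found that, for large $K$, maximum distance separable ($\MDS$) codes of large blocklength attain an average $\AoI$ of $K/(2(1-\cP-\gamma))$ packet times, where $\cP$ is the erasure probability and the back-off $\gamma$ is an unspecified $o(1)$ term. We determine the smallest possible back-off up to a factor $1+o(1)$ as $n\to\infty$ for three classes of causal codes, allowing nonlinear encoding and arbitrary scheduling. With $\sigma^2$ the dispersion of the erasure process, it is $\sigma\sqrt{(\ln n)/n}$ for blocklength $n$, $\sigma^2\ln n/(2(1-\cP)n)$ for a sliding window of $n$ slots, and $\sigma^2\ln n/(2n)$ for a buffer of $n$ packets. The lower bounds hold for every $K$ and every packet alphabet, and they are attained whenever $K\gamma^3\to\infty$. The maximum coding gain is then $(1+\cP)\big(1-(1+o(1))\gamma/(1-\cP)\big)$.
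\end{abstract}

\section{Introduction}
Monitoring systems collect short status updates from many devices, and the \emph{age of information} ($\AoI$) measures how old the monitor's view of each device is \cite{survey}. When the shared link erases packets and offers no feedback, a source whose packet is lost must wait a whole round for its next turn. Coding across the sources avoids this wait, but the redundancy lengthens every round. Long codes need little more redundancy than the mean erasure rate. We ask how much more is needed when the size of the code is given, and which codes need the least.

{\em Related Works}: The closest work is that of Singhvi and Mankar \cite{SM}. They apply a systematic $(n,k)$-$\MDS$ code to the round-robin updates of $K$ sources over a $\GE$ channel with erasure probability $\cP$. Using a large-$K$ approximation and a normal approximation, they obtain the optimal dimension $n(1-\cP)-o(n)$, the average $\AoI$ $K/(2(1-\cP+o(1)))$ in packet times, and the coding gain $1+\cP-o(1)$. The error terms are not determined there, and other codes are not considered. For one source with long updates, Yates et al.\ \cite{YNSZ} bounded the $\AoI$ of fixed-redundancy coding from above, with a relative excess redundancy of order $\sqrt{(\ln n)/n}$. Najm et al.\ \cite{NTN} showed that $\MDS$ codes are age-optimal among linear block codes for one source. Coding across users was studied for broadcast channels with feedback in \cite{CB}, and joint and separate encoding of short updates were compared in \cite{Tang}.

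In channel coding, the behavior of the \emph{message} error probability near capacity is known for block codes \cite{AW,HW} and for certain streaming settings \cite{LTK}. The advantage of convolutional codes over block codes, and the use of terminated convolutional codes as block codes, go back to Viterbi \cite{Vit} and Forney \cite{For}; our constructions follow them. Random linear streaming codes with finite memory are analyzed in \cite{Su,Huang}. These results do not bound the $\AoI$ of a general code from below, since such a code has no fixed message and may lose only a few updates when the channel is bad. Limits on this kind of graceful degradation were found by comparing a code's performance on two channels. In this way Kochman et al.\ \cite{KOP} proved an $\Omega(n^{-1/2})$ penalty in expected distortion on the binary symmetric channel, and Roozbehani and Polyanskiy \cite{RP} proved first-order bounds for systematic codes on the erasure channel. We also compare two channels, but need both the logarithmic factor and its constant.

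{\em Contributions}: We consider a fixed $\GE$ channel whose transition probabilities and erasure probability $\cP$ lie in $(0,1)$, with independent uniform updates and exact recovery. Let $C\triangleq1-\cP$, and let $\sigma^2$ be the dispersion in \eqref{eq:sigma}. For codes with blocklength $n$, with a sliding window of $n$ slots, and with a buffer of $n$ packets, define respectively
\begin{equation}\label{eq:gamma}
\gamma_{\Blk}\triangleq\sigma\sqrt{\frac{\ln n}{n}},\qquad
\gamma_{\Win}\triangleq\frac{\sigma^2\ln n}{2Cn},\qquad
\gamma_{\Buf}\triangleq\frac{\sigma^2\ln n}{2n}.
\end{equation}
Theorem~\ref{thm:main} shows that, if $n\to\infty$ and $K\gamma^3\to\infty$, the minimum average $\AoI$ over \emph{all} codes of each class is
\[
\frac{K}{2\big(C-(1+o(1))\gamma\big)}.
\]
The lower bound needs no condition on $K$. We do not determine the minimum when $K\gamma^3$ stays bounded.

This strengthens the main theorem of \cite{SM} in three ways. First, it identifies the error terms: for $K\ge n^{3/2}$ and a large enough field, the optimal $\MDS$ dimension is $nC-(1+o(1))\sigma\sqrt{n\ln n}$, which depends on the channel memory through $\sigma$. Second, no block code improves on this back-off to leading order. Third, with enough sources, a sliding-window code of the same span reduces the back-off to order $(\ln n)/n$, and we find its optimal constant.

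The main new step is the lower bound. We show that a nearly optimal $\AoI$ forces the set of recovered updates to be almost independent of the erasure pattern (Lemma~\ref{lem:regular}). We then show that this property alone costs as much rate as a small block error probability does (Theorem~\ref{thm:oneshot}).

\section{System Model}
An aggregator serves sources $S_i$, $i\in[0:K-1]$, and sends one packet per slot to a destination. Packets belong to an alphabet $\cM$ of size $q\ge2$. Our time unit is one packet, so ages must be multiplied by the packet length $\ell$ to match \cite{SM}. Slot $t\ge1$ is the interval $[t,t+1)$.

At time $t$, source $S_i$ offers an update $\m_{i,t}\in\cM$ with time stamp $t$. The updates are independent and uniform, and are independent of the channel. A \emph{code} specifies the packet $X_t\in\cM$ of slot $t$ as a function of the updates with stamps at most $t$. It may ignore any updates, so sampling and scheduling are part of the code. At time $t+1$ the destination receives $X_t$ or an erasure symbol. There is no feedback.

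An update is \emph{known} once it has the same value in all realizations of the updates that are consistent with what was received. Let $u_i(x)$ be the largest stamp of an update of $S_i$ known at time $x$, or $0$ if there is none. The $\AoI$ of $S_i$ is $\delta_i(x)\triangleq x-u_i(x)$, and the average $\AoI$ is
\[
\Delta\triangleq\limsup_{\tau\to\infty}\Delta(\tau),\qquad
\Delta(\tau)\triangleq\frac1{K\tau}\sum_{i}\E\int_0^\tau\delta_i(x)\,dx .
\]

\subsection{Uncoded Status-Update System}
The sources take turns, and each slot carries a fresh update of the source whose turn it is. The average $\AoI$ of this system is denoted by $\Delta_{\mathsf{Uncoded}}$.

\subsection{Coded Status-Update Systems}
We consider three classes of codes. In each of them the encoding maps may be nonlinear and may vary with time.
\begin{itemize}
\item $\Blk(n)$: the slots are divided into consecutive blocks of length $n$, and $X_t$ depends only on updates stamped in its own block.
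\item $\Win(n)$: $X_t$ depends only on updates stamped in $(t-n,t]$.
\item $\Buf(n)$: the aggregator keeps a state $Z_t\in\cM^n$, with $Z_0$ fixed, and $(X_t,Z_t)$ is a function of $Z_{t-1}$ and the updates stamped $t$.
\end{itemize}
For the class under discussion, $\Delta^\star$ is the infimum of $\Delta$, and $\gamma$ is the corresponding quantity in \eqref{eq:gamma}.

A code is \emph{$(N,k)$-periodic} if, in each block of $N$ slots, it takes one fresh update in each of $k$ fixed slots, from the sources in round-robin order, and encodes these $k$ updates by a causal map that is the same in every block. The scheme of \cite{SM} is the $(n,k)$-periodic code that sends $k$ updates uncoded and then $n-k$ $\MDS$ parity packets. It belongs to $\Blk(n)$, and its average $\AoI$ is denoted by $\Delta_{\MDS}(k,n)$.

\section{Channel Model and Erasure Statistics}
The state $\sS_t\in\{0,1\}$ is a stationary Markov chain that moves from $0$ to $1$ with probability $\alpha$ and from $1$ to $0$ with probability $\beta$. Given the states, the erasure indicators $\sE_t$ are independent, and $\sE_t=1$ with probability $\epsilon_{\sS_t}$. Thus $\cP=\pi_g\epsilon_0+(1-\pi_g)\epsilon_1$, where $\pi_g\triangleq\beta/(\alpha+\beta)$. Throughout, the channel is fixed, with $0<\alpha,\beta<1$ and $0<\cP<1$.

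The letters $c,c_0$ denote positive constants that depend only on the channel, and $c$ may change from line to line. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on numbers declared to be fixed, but never on $K$, $q$ or the code.

Let $U_L\triangleq\sum_{t=1}^L(\sE_t-\cP)$. For $t\ge1$ we have $\Cov(\sE_1,\sE_{1+t})=\pi_g(1-\pi_g)(\epsilon_1-\epsilon_0)^2(1-\alpha-\beta)^t$. Hence the dispersion is
\begin{equation}\label{eq:sigma}
\sigma^2\triangleq\lim_{L\to\infty}\frac{\Var U_L}{L}
=\cP(1-\cP)+\frac{2\alpha\beta(1-\alpha-\beta)}{(\alpha+\beta)^3}(\epsilon_1-\epsilon_0)^2 .
\end{equation}
It is positive, since $\cP(1-\cP)$ is positive and at least $\pi_g(1-\pi_g)(\epsilon_1-\epsilon_0)^2$, while $2(1-\alpha-\beta)/(\alpha+\beta)>-1$. The covariances are taken to be zero in \cite{SM}. This does not affect the first-order result, but they are needed here.

The first lemma collects standard consequences of exponential tilting, together with a coupling to a slightly worse channel.

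\begin{lemma}\label{lem:tilt}
There are $\theta_0>0$ and a function $\Lambda(\theta)=\sigma^2\theta^2/2+O(|\theta|^3)$ with the following properties.

(a) For $|\theta|\le\theta_0$ and real $y$,
\begin{equation}\label{eq:ville}
P\big(\theta U_u-u\Lambda(\theta)\ge y\text{ for some }u\ge0\big)\le2\exp(-y).
\end{equation}
The same holds for sums that run forward or backward from any slot.

(b) For $0<\theta\le\theta_0$ there is an erasure process $\sE^*$, coupled with $\sE$, such that for all $t$
\begin{equation}\label{eq:couple}
P(\sE_t\ne\sE^*_t\mid\sE^*)\le c\theta,\qquad P(\sE^*_t=0\mid\sE^*_{<t})\ge c_0 .
\end{equation}
Let $U_L^*\triangleq\sum_{t=1}^L(\sE_t^*-\cP)$. If $\theta\to0$ and $L\theta^2\to\infty$, then $U^*_L/(\sigma^2\theta L)\to1$ in probability and $\E U_L^*\ge(1-o(1))\sigma^2\theta L$. Moreover, for fixed $\eta>0$ and uniformly over $f:\{0,1\}^L\to[0,1]$,
\begin{equation}\label{eq:change}
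\E f(\sE^*)\le\exp\big((1+\eta)\sigma^2\theta^2L/2\big)\,\E f(\sE)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $Q(s',e|s)$ be the law of $(\sS_t,\sE_t)$ given $\sS_{t-1}=s$. The positive $2\times2$ matrix $\sum_eQ(s',e|s)\exp(\theta(e-\cP))$ has a Perron root $\exp\Lambda(\theta)$ and a right eigenvector $v_\theta$, both analytic in $\theta$, with $v_0\equiv1$. The derivatives $\Lambda'(0)$ and $\Lambda''(0)$ are the asymptotic mean and variance of $U_L$ per slot \cite[Ch.~XI]{Asm}, namely $0$ and $\sigma^2$. Take $\theta_0$ so small that the ratio of the entries of $v_\theta$ lies in $[1/2,2]$ for $|\theta|\le2\theta_0$.

Let $(\sS^*,\sE^*)$ start from $\sS_0^*=\sS_0$ and have the kernel
\[
Q_\theta(s',e|s)\triangleq Q(s',e|s)\exp\big(\theta(e-\cP)-\Lambda(\theta)\big)\,v_\theta(s')/v_\theta(s).
\]
Its likelihood ratio over $u$ slots is $\mathcal L_u=\exp(\theta U_u-u\Lambda(\theta))\,v_\theta(\sS_u)/v_\theta(\sS_0)$. This is a nonnegative martingale of mean one, so the maximal inequality gives \eqref{eq:ville}. The channel is stationary and reversible, which completes (a).

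For $|\phi|\le\theta$, the same martingales give
\[
\E\exp(\phi U_L^*)\le4\exp\big(L\Lambda(\theta+\phi)-L\Lambda(\theta)\big).
\]
Take $\phi=\pm a\theta$ with $0<a<1$ fixed. Chernoff's bound gives
\[
P\big(|U_L^*-\sigma^2\theta L|>a\sigma^2\theta L\big)\le8\exp\big(-(a^2/2-o(1))\sigma^2\theta^2L\big)\to0 .
\]
Jensen's inequality with $\phi=-a\theta$ gives $\E U_L^*\ge(1-a/2-o(1))\sigma^2\theta L$. Since $a$ is arbitrary, both claims on $U_L^*$ follow. In particular, $\ln\mathcal L_L\le(1+\eta)\sigma^2\theta^2L/2$ with probability $1-o(1)$ under the tilted law, which proves \eqref{eq:change}.

After reducing $\theta_0$ if necessary, we have, for all states $s,\tilde s$,
\[
Q(\cdot|s)\ge(1-c\theta)Q_\theta(\cdot|s),\qquad Q(\cdot|s)\ge c_0Q_\theta(\cdot|\tilde s),\qquad \sum_{s'}Q_\theta(s',0|s)\ge c_0 ,
\]
with $c\theta_0<1$ and $c_0<1$. The last inequality gives the second part of \eqref{eq:couple}. To build $(\sS,\sE)$ from the starred process, toss a fresh coin in slot $t$. With probability $w$, copy $(\sS_t^*,\sE_t^*)$. Otherwise, draw from the law proportional to $Q(\cdot|\sS_{t-1})-wQ_\theta(\cdot|\sS^*_{t-1})$. Here $w=1-c\theta$ if $t=1$ or the previous slot was copied, and $w=c_0$ otherwise. The resulting process has kernel $Q$, and the copying decisions are independent of the starred process. The probability $x_t$ of not copying satisfies $x_t\le c\theta+(1-c_0)x_{t-1}$ with $x_0=0$, so $x_t\le c\theta/c_0$.
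\end{proof}

We will use Harris's inequality \cite{Har}: two decreasing events in independent binary variables are nonnegatively correlated. The next lemma makes it available on the $\GE$ channel, even when erasures are negatively correlated. Its proof is an instance of stochastic localization \cite{EKZ,CE}.

\begin{lemma}\label{lem:decouple}
For every $\tau$ there is a random vector $\Gamma$ such that $\sE_1,\dots,\sE_\tau$ are independent given $\Gamma$, and $\Var f\le c\,\E\Var(f\mid\Gamma)$ for every function $f$ of $\sE_1,\dots,\sE_\tau$.
\end{lemma}
\begin{proof}
The law of $\sS_1,\dots,\sS_\tau$ is proportional to $\exp(J\sum_t\sS_t\sS_{t+1}+\text{linear terms})$, where $J=\ln\frac{(1-\alpha)(1-\beta)}{\alpha\beta}$. If $J=0$, take $\Gamma$ constant. Otherwise let $\varsigma$ be the sign of $J$, and for $t<\tau$ put
\[
\zeta_t\triangleq\sS_t+\varsigma\sS_{t+1},\qquad \Gamma_t(x)\triangleq x\zeta_t+\mathsf B_t(x),\quad 0\le x\le|J|,
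\]
where the $\mathsf B_t$ are standard Brownian motions, independent of each other and of everything else. Conditioning on these observations up to time $x$ multiplies the law by a factor proportional to $\exp\sum_t(\Gamma_t(x)\zeta_t-x\zeta_t^2/2)$. This changes the linear terms and replaces $J$ by $J-\varsigma x$. Hence the states, and with them the erasures, are independent given $\Gamma\triangleq\Gamma(|J|)$.

Let the subscript $x$ denote conditioning on the observations up to time $x$. Under this law the states form an inhomogeneous Markov chain. The log-odds of $\sS_{t+1}$ given $\sS_t=0$ and given $\sS_t=1$ differ by at most $|J|$, so the two probabilities differ by at most $r\triangleq\tanh(|J|/4)<1$. Therefore $|\Cov_x(\sS_t,\sS_u)|\le r^{|t-u|}/4$, and the covariance matrix of $\zeta$ has norm at most $A\triangleq(1+r)/(1-r)$.

The filtering equation \cite[Ch.~8]{LS} reads $d\,\E_xf=\sum_t\Cov_x(f,\zeta_t)\,d\widehat{\mathsf B}_t$, with independent Brownian motions $\widehat{\mathsf B}_t$. It\^o's isometry and the Cauchy--Schwarz inequality give
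\[
\frac{d}{dx}\E\Var_xf=-\E\sum_t\Cov_x(f,\zeta_t)^2\ge-A\,\E\Var_xf .
\]
The lemma follows with $c=\exp(A|J|)$.
\end{proof}

\section{Analysis of Average $\AoI$}
We first evaluate specific codes and then bound all codes from below. For a periodic code, let $s_1<s_2<\cdots$ be the stamps of the updates taken from $S_i$. Put $s_0=0$ and $g_l=s_l-s_{l-1}$. Let $w_l$ be the time from $s_l$ until an update of $S_i$ with stamp at least $s_l$ is known. For $s_j\le x<s_{j+1}$ we have $\delta_i(x)=x-s_j+\sum_{l\le j}g_l\mathbf 1\{x<s_l+w_l\}$. Thus the area under $\delta_i$ splits into pieces of area
\begin{equation}\label{eq:area}
g_l^2/2+g_lw_l,\qquad l=1,2,\dots
\end{equation}

\subsection{Analysis for the Uncoded System}
Here $g_l=K$ for $l\ge2$, and $w_l=1+KF$, where $F$ is the number of consecutive erased transmissions of the source starting with the $l$-th. Given the earlier ones, each transmission is erased with probability $\cP+O(|1-\alpha-\beta|^K)$. Hence $\E F=\cP/C+O(|1-\alpha-\beta|^K)$ for large $K$, and \eqref{eq:area} gives the formula of \cite{SM} up to a bounded term.

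\begin{lemma}\label{lem:uncoded}
As $K\to\infty$, $\Delta_{\mathsf{Uncoded}}=K(1+\cP)/(2C)+O(1)$.
\end{lemma}

\subsection{Analysis for Convolutionally Coded Systems}
For an $(N,k)$-periodic code, let $p_f$ be the probability that a block \emph{fails}, meaning that one of its $k$ updates is unknown when the block ends. Let $d$ be the expected time from the stamp of an update until it is known or its block ends, averaged over the $k$ updates.

\begin{lemma}\label{lem:periodic}
Let $T\triangleq KN/k$. If $K\ge k$ and $p_f\le\min\{\pi_g,1-\pi_g\}/2$, then
\[
\Delta\le\frac T2+\frac{N^2}{2T}+2d+12\,Tp_f .
\]
\end{lemma}
\begin{proof}
Each source is sampled at rate $1/T$. For $l\ge2$, both $g_l$ and $T$ lie between $\lfloor K/k\rfloor N$ and $(\lfloor K/k\rfloor+1)N$, so $|g_l-T|\le N\le T$. Since $g_l^2=(g_l-T)^2+2Tg_l-T^2$, the terms $g_l^2/2$ contribute at most $T/2+N^2/(2T)$ per unit time.

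Successive updates of a source lie in different blocks. Let $F$ be the number of consecutive failures among the blocks that carry its updates $l,l+1,\dots$. If $F\ge1$, then $w_l\le2TF+N\le3TF$. A block depends on the past only through the channel state preceding it, so its conditional failure probability is at most $p_f/\min\{\pi_g,1-\pi_g\}\le1/2$. Thus $\E F\le2p_f$, and the average of $\E w_l$ over updates is at most $d+6Tp_f$. Multiplying by $g_l\le2T$ and by the rate $1/T$ proves the lemma.
\end{proof}

We use a terminated random convolutional code, as in \cite{Vit,For}. A union bound over all error events would lose a power of the constraint length, and this would change the constants in \eqref{eq:gamma}. We avoid the loss by using \eqref{eq:ville}. No claim is made about decoding complexity.

\begin{lemma}\label{lem:conv}
Fix $b>1$. Let $\nu\to\infty$ and $N=\nu^{2+o(1)}$, and put
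\[
\kappa\triangleq\frac{b\sigma^2\ln\nu}{2C\nu},\qquad R\triangleq C-\kappa,\qquad k\triangleq\lfloor R(N-\nu)\rfloor .
\]
There is an $(N,k)$-periodic code with $p_f=O(1/\nu)$ and $d=O(\kappa^{-2})$ in which each packet depends only on the updates taken in the last $\nu$ slots. There are at most $R\nu+1$ such updates.
\end{lemma}
\begin{proof}
Take an update in each slot $t\le N-\nu$ with $\lfloor Rt\rfloor>\lfloor R(t-1)\rfloor$. Any $u$ consecutive slots of a block then contain at most $Ru+1$ updates. Let $X_t=\varphi_t(\text{updates taken in }(t-\nu,t])$, where $\varphi_1,\dots,\varphi_N$ are independent uniformly random functions into $\cM$.

Let $\m$ be the true updates of a block. For an alternative $\m'$, call slot $t$ \emph{active} if the arguments of $\varphi_t$ differ under $\m$ and $\m'$. Call $[a:z]$ \emph{confusable} if some $\m'$, differing from $\m$ only at stamps in $[a:z]$, makes every slot of $[a:z]$ active and gives the same packets in its unerased slots. Call it \emph{closed} if such an $\m'$ can be chosen to differ only at stamps in $[a:z-\nu+1]$.

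Suppose the update stamped $s$ is unknown after slot $z\ge s$. Take a consistent $\m'$ that differs at $s$, and the maximal run of active slots in $[1:z]$ that contains $s$. Differences outside the run do not affect the packets inside it, so the run is confusable. It is closed if it ends before $z$ or if $z=N$. Hence either a closed interval exists, or $z<N$ and $[a:z]$ is confusable for some $a\le s$.

Put $\Xi(a,z)\triangleq\sum_{t=a}^z(\sE_t-\cP-\kappa)$. The interval $[a:z]$ has $R(z-a+1)-\Xi(a,z)$ unerased slots. In active slots, a given $\m'$ matches independently with probability $1/q$. Take a union bound over $\m'$ and use $\min\{1,q^x\}\le2^x$. This gives
\begin{equation}\label{eq:conf}
P([a:z]\text{ confusable}\mid\sE)\le2^{1+\Xi(a,z)},\qquad
P([a:z]\text{ closed}\mid\sE)\le2^{2+\Xi(a,z)-R\nu}.
\end{equation}

\emph{Failure probability.} Fix $0<\eta<1/2$ with $b'\triangleq b(1-\eta)(1-2\eta)>1$. For large $\nu$ we have $R\nu-3\log_2N\ge(1-\eta)C\nu$. By \eqref{eq:conf}, the probability $\bar p$ that a closed interval exists satisfies
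\[
\bar p\le4/N+P\Big(\max_{a\le z}\Xi(a,z)>(1-\eta)C\nu\Big).
\]
Mark every $h$-th slot, starting with slot $1$, where $h=\lceil\kappa^{-2}\rceil$. There are $\nu^{o(1)}$ marks. If $\Xi(a,z)>(1-\eta)C\nu$ and $a_0$ is the last mark not after $a$, then
\[
\Xi(a_0,z)>(1-2\eta)C\nu\qquad\text{or}\qquad\Xi(a_0,a-1)<-\eta C\nu .
\]
Fix $a_0$. For $\theta=2(1-\eta)\kappa/\sigma^2$ and large $\nu$ we have $\Lambda(\theta)\le\theta\kappa$. So, by \eqref{eq:ville}, the first event occurs for some $z$ with probability at most $2\nu^{-b'}$. Since $\kappa h=o(\nu)$, the second event requires a sum of at most $h$ terms $\sE_t-\cP$, starting at $a_0$, to fall below $-\eta C\nu/2$. By \eqref{eq:ville} with $\theta=-A\kappa$, this has probability at most $2\exp(O(A^2)-A\eta b\sigma^2(\ln\nu)/4)$, which is $O(\nu^{-2})$ for a large fixed $A$. Summing over the marks gives $\bar p=O(1/\nu)$.

\emph{Delay.} By \eqref{eq:conf}, some $[a:z]$ with $a\le s$ is confusable with probability at most
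\[
\frac2N+P\Big(\max_{a\le s}\Xi(a,z)>-2\log_2N\Big)\le\frac2N+3\exp\Big(-\frac{\kappa^2(z-s)}{3\sigma^2}\Big).
\]
The last step applies \eqref{eq:ville} backward from $z$ with $\theta=\kappa/\sigma^2$, for which $\theta\kappa-\Lambda(\theta)\ge\kappa^2/(3\sigma^2)$ and $\theta\log_2N\to0$. Summing over $z$ shows that the ensemble average of $d$ is at most $3+N\bar p+O(\kappa^{-2})=O(\kappa^{-2})$. The ensemble average of $p_f$ is at most $\bar p$. By Markov's inequality, some code has both $p_f$ and $d$ at most three times these bounds.
\end{proof}

A suitable choice of $\nu$ and $N$ now gives the upper bound in each class.

\begin{theorem}\label{thm:upper}
In each of the three classes, if $n\to\infty$ and $K\gamma^3\to\infty$, then $\Delta^\star\le K/\big(2(C-(1+o(1))\gamma)\big)$.
\end{theorem}
\begin{proof}
Fix $b>1$ and apply Lemma~\ref{lem:conv} as follows.
\begin{itemize}
\item For $\Win(n)$, take $\nu=n$ and $N=\nu^2$. Then $\kappa=b\gamma$ and $\nu/N=o(\gamma)$.
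\item For $\Buf(n)$, take $\nu=\lfloor(n-1)/C\rfloor$ and $N=\nu^2$. The updates of the last $\nu$ slots fit in the buffer, $\kappa\sim b\gamma$, and $\nu/N=o(\gamma)$.
\item For $\Blk(n)$, take $N=n$ and $\nu=\lceil\gamma n/(2C)\rceil$. Then $\ln\nu\sim\frac12\ln n$, so $\kappa\sim b\gamma/2$, and $C\nu/N\sim\gamma/2$.
\end{itemize}
In all cases $k/N\ge C-\kappa-(C\nu+1)/N\ge C-(b+o(1))\gamma$. Also $p_f=o(\gamma)$, $d=O(\gamma^{-2})$ and $N=\gamma^{-2+o(1)}$. As $K\gamma^3\to\infty$, we have $K\ge N$ eventually, and $d$, $N^2/T$ and $Tp_f$ are all $o(K\gamma)$. Lemma~\ref{lem:periodic} gives $\Delta\le K/(2(C-(b+o(1))\gamma))$, and $b>1$ was arbitrary.
\end{proof}

\subsection{Analysis for Arbitrary Codes}
Counting delivered updates cannot by itself produce a back-off, because the uncoded system already delivers $C$ updates per slot. That system is suboptimal because its deliveries are irregular. The next lemma shows that regular deliveries require the set of recovered updates to be nearly independent of the erasures.

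Fix a code and an integer horizon $\tau$. For each $i$, let $D_i\subseteq[1:\tau]$ be a set that contains the stamps of all updates of $S_i$ known by time $\tau$. Assume that $D_i$ is a function of the updates and of finitely many erasure indicators, and that it can only shrink when erasures are added. Put
\[
\lambda\triangleq\frac1\tau\sum_i\E\big(|D_i|+1\big),\qquad\rho\triangleq\frac{K}{2\Delta(\tau)} .
\]

\begin{lemma}\label{lem:regular}
We have $\lambda\ge\rho$ and
\[
\sum_{i}\sum_{s=1}^\tau\E\Var\big(\mathbf 1\{s\in D_i\}\mid\text{updates}\big)\le c\,\Big(\lambda\tau\Big(\frac\lambda\rho-1\Big)+K\Big).
\]
\end{lemma}
\begin{proof}
The points of $D_i$ cut $[0,\tau]$ into $|D_i|+1$ gaps, the last possibly of length zero. Since $u_i(x)\in D_i\cup\{0\}$ and $u_i(x)\le x$, the gap lengths $g$ satisfy $\sum g^2\le2\int_0^\tau\delta_i$. Put $T=K/\lambda$ and $\Sigma_i=\sum(g/T-1)^2$. Expanding the square and using $\sum g=\tau$ gives
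\begin{equation}\label{eq:gaps}
0\le\sum_i\E\Sigma_i\le\frac{2K\tau\Delta(\tau)}{T^2}-\frac{2K\tau}{T}+\lambda\tau=\lambda\tau\Big(\frac\lambda\rho-1\Big).
\end{equation}
In particular, $\lambda\ge\rho$.

Fix $i$. Condition on the updates and on the vector $\Gamma$ of Lemma~\ref{lem:decouple}, taken for all the relevant slots. Let $\cA_s$ be the event $s\in D_i$, and let $p_s=P(\cA_s)$. Let $\cB_s$ be the event that $D_i\setminus\{s\}$ has a point within distance $3T/4$ of $s$. Both events are decreasing in the erasures, so Harris's inequality gives
\[
p_s(1-p_s)\le p_sP(\cB_s)+p_sP(\cA_s^c\cap\cB_s^c)\le P(\cA_s\cap\cB_s)+p_sP(\cA_s^c\cap\cB_s^c).
\]
Cover $(0,\tau]$ by the cells $I=(jT/8,(j+1)T/8]$ that meet it. Let $\cN_I$ be the event that $D_i$ has no point within distance $5T/8$ of $I$. For $s\in I$ we have $\cA_s^c\cap\cB_s^c\subseteq\cN_I$. If a cell contains two or more points of $D_i$, then $\cB_s$ holds for each of them, so $\sum_{s\in I}p_s\le1+\sum_{s\in I}P(\cA_s\cap\cB_s)$. Therefore
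\[
\sum_sp_s(1-p_s)\le2\sum_sP(\cA_s\cap\cB_s)+\sum_IP(\cN_I).
\]

If $\cA_s\cap\cB_s$ holds, then $s$ is an endpoint of a gap of length at most $3T/4$. There are at most $32\Sigma_i$ such points. At most $12$ cells have a $5T/8$-neighborhood that is not contained in $[0,\tau]$. For any other cell, $\cN_I$ implies that $I$ lies in a gap of length $g\ge11T/8$. Such a gap contains at most $8g/T\le80(g/T-1)^2$ cells. Hence $\sum_sp_s(1-p_s)$ is at most the conditional expectation of $144\Sigma_i+12$. Average over $\Gamma$ and apply Lemma~\ref{lem:decouple}. Then average over the updates, sum over $i$, and use \eqref{eq:gaps}.
\end{proof}

We next consider a single transmission of $L$ packets. Let $\m=(\m_j)$ be a finite family of independent uniform packets, and let $\Omega$ be finite-valued side information. Assume that $\m$, $\Omega$ and the channel are independent. Let $X_1,\dots,X_L\in\cM$ and $Z\in\cM^B$, with $0\le B\le L$, be arbitrary functions of $(\m,\Omega)$. Under the erasure pattern $\be\in\{0,1\}^L$ the receiver observes
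\[
Y(\be)\triangleq\big(\Omega,Z,\be,(X_t)_{t:e_t=0}\big).
\]
Let $D(\be)$ be the set of indices $j$ for which this observation determines $\m_j$, and let $W(\be)\triangleq(D(\be),\m_{D(\be)})$.

From now on, all entropies and mutual informations are conditioned on $\Omega$, and they are in base $q$ unless bits are specified. For a fixed pattern, $W(\be)$ is a function of $Y(\be)$. Given $\Omega$, a value of $W(\be)$ that lists $r$ packets has probability at most $q^{-r}$. Hence
\begin{equation}\label{eq:count}
\E|D(\be)|\le H(W(\be))\le H(Y(\be))\le B+|\{t:e_t=0\}| .
\end{equation}
Write $D\triangleq D(\sE)$, and measure its dependence on the channel by
\[
V\triangleq\sum_j\E\Var\big(\mathbf 1\{j\in D\}\mid\m,\Omega\big).
\]
By \eqref{eq:count}, $\E|D|\le CL+B$. A small $V$ forces a back-off from this bound.

\begin{theorem}\label{thm:oneshot}
Let $L\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(L)$. If $V\le\varepsilon L$, then
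\[
\E|D|\le CL+B-(1-o(1))\,\sigma\sqrt{2L\ln(1/\varepsilon)} .
\]
\end{theorem}
\begin{proof}
We may assume that $\E|D|\ge CL+B-\sigma\sqrt{2L\ln(1/\varepsilon)}=CL+B-o(L)$. Fix $0<b<1$ and $\eta>0$ with $(1+\eta)b^2<1$. Let $\sE^*$ be the process of Lemma~\ref{lem:tilt} with
\[
\theta=\frac b\sigma\sqrt{\frac{2\ln(1/\varepsilon)}{L}},
\]
the pair $(\sE,\sE^*)$ being independent of $(\m,\Omega)$. Write $Y^*,D^*,W^*$ for $Y(\sE^*),D(\sE^*),W(\sE^*)$. We show that the erased packets are nearly determined even on this worse channel, so that the true channel conveys little more.

\emph{Step 1: the recovered set changes little.} Let $D^+$ be the recovered set when nothing is erased. It contains every $D(\be)$, and $\E|D^+|\le2L$ by \eqref{eq:count}. Let $G\subseteq D^+$ consist of the indices $j$ with $P(j\in D\mid\m,\Omega)>1/2$. Since $\min\{p,1-p\}\le2p(1-p)$, we have $\E|D\triangle G|\le2\varepsilon L$. For fixed $(\m,\Omega)$ and $j\in D^+$, apply \eqref{eq:change} to the indicator of $j\in D(\be)\triangle G$. Summing over $j$ and averaging gives
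\[
\E|D^*\triangle G|\le2\varepsilon^{1-(1+\eta)b^2}L+o(1)\,\E|D^+|=o(L).
\]
Thus $\E|D^*|\ge CL+B-o(L)$. Since $\E U_L^*\ge0$ for large $L$, \eqref{eq:count} yields
\begin{equation}\label{eq:resid}
H(Y^*\mid W^*,\sE^*)=H(Y^*\mid\sE^*)-H(W^*\mid\sE^*)\le CL+B-\E|D^*|=o(L).
\end{equation}
The binary entropy in bits satisfies $h_2(x)\le2\sqrt{x(1-x)}$, and $G$ and $D^+$ are functions of $(\m,\Omega)$. By subadditivity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:setent}
H(D^*\mid\m)\le2\sqrt{\E|D^+|\;\E|D^*\triangle G|}=o(L)\ \text{bits}.
\end{equation}

\emph{Step 2: the erased packets are nearly determined.} We claim that
\begin{equation}\label{eq:exit}
\sum_{t=1}^LH(X_t\mid Y^*)=o(L).
\end{equation}
By \eqref{eq:resid}, $W^*$ explains almost all the received packets. By \eqref{eq:setent}, it reveals little about which packets were received. As in information-theoretic generalization bounds \cite{XR}, we deduce that it also explains the erased ones.

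Let $\iota_t\triangleq I(\sE_t^*;\m,W^*\mid\sE^*_{<t})$, in bits. The chain rule and \eqref{eq:setent} give $\sum_t\iota_t=I(\sE^*;W^*\mid\m)=o(L)$. Let $Y_t^*$ be the channel output in slot $t$, namely $X_t$ or the erasure symbol, and put $F_t\triangleq(W^*,Y^*_{<t})$. Then
\[
\sum_t\big[H(\sE_t^*\mid F_t)+H(Y_t^*\mid F_t,\sE_t^*)\big]=H(Y_1^*,\dots,Y_L^*\mid W^*)\le H(\sE^*)+H(Y^*\mid W^*,\sE^*).
\]
Since $F_t$ is a function of $(\m,\Omega,W^*,\sE^*_{<t})$ and $q\ge2$, we have $H(\sE_t^*\mid F_t)\ge H(\sE_t^*\mid\sE^*_{<t})-\iota_t$. Together with \eqref{eq:resid}, this gives
\begin{equation}\label{eq:innov}
\sum_tH(Y_t^*\mid F_t,\sE_t^*)=o(L).
\end{equation}

Draw $\widetilde\sE_t$ from the law of $\sE_t^*$ given $\sE^*_{<t}$, conditionally independently of $(\m,\Omega,W^*)$. Let $\widetilde Y_t$ be $X_t$ erased according to $\widetilde\sE_t$. The variable $F_t$ determines $\sE^*_{<t}$ and is a function of $Y^*$. So \eqref{eq:couple} gives
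\[
H(\widetilde Y_t\mid F_t,\widetilde\sE_t)\ge c_0H(X_t\mid F_t)\ge c_0H(X_t\mid Y^*).
\]
By Pinsker's inequality, the laws of $(Y_t^*,F_t,\sE_t^*,\Omega)$ and $(\widetilde Y_t,F_t,\widetilde\sE_t,\Omega)$ are at total variation distance $\xi\le\sqrt{\iota_t}$. When two joint laws are at distance $\xi$, the conditional entropies of an $r$-valued variable differ by at most $2\xi\log_2r+(1+\xi)h_2(\xi/(1+\xi))$ bits, whatever the size of the conditioning alphabet \cite[Lemma~2]{Win}. For $r=q+1$, and in base $q$, this is at most $4\xi+2\sqrt\xi\le6\iota_t^{1/4}$. By \eqref{eq:innov} and concavity,
\[
c_0\sum_tH(X_t\mid Y^*)\le o(L)+6L^{3/4}\Big(\sum_t\iota_t\Big)^{1/4}=o(L),
\]
which is \eqref{eq:exit}.

\emph{Step 3: comparison of the two channels.} For fixed patterns $\be$ and $\be^*$, subadditivity gives
\[
H(Y(\be))\le H(Y(\be^*))+\sum_{t:e_t\ne e_t^*}H(X_t\mid Y(\be^*)).
\]
This plays the role of the area theorem \cite{AKB}. Average it over the coupling, and use \eqref{eq:count}, \eqref{eq:couple} and \eqref{eq:exit}:
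\[
\E|D|\le CL+B-\E U_L^*+c\theta\sum_tH(X_t\mid Y^*)\le CL+B-(1-o(1))\sigma^2\theta L .
\]
Finally, $\sigma^2\theta L=b\sigma\sqrt{2L\ln(1/\varepsilon)}$, and $b<1$ was arbitrary.
\end{proof}

We now cut an arbitrary code into frames and apply Theorem~\ref{thm:oneshot} to a random frame.

\begin{theorem}\label{thm:lower}
In each of the three classes, as $n\to\infty$ and uniformly in $K\ge1$ and $q\ge2$, we have $\Delta^\star\ge K/\big(2(C-(1-o(1))\gamma)\big)$.
\end{theorem}
\begin{proof}
Choose a frame length $N$ and parameters $L,B,\mu$ as follows:
\[
\begin{array}{c|cccc}
&\mu&N&L&B\\\hline
\Blk(n)&0&n&N&0\\
\Win(n)&Cn&\lceil2\mu^2/(\sigma^2\ln n)\rceil&N+n&0\\
\Buf(n)&n&\lceil2\mu^2/(\sigma^2\ln n)\rceil&N&n
\end{array}
\]
In the last two rows, $\ln L\sim2\ln n$, $\gamma N\sim\mu$ and $\sigma\sqrt{L\ln L}\sim2\mu$. Hence, in all three rows, $CL+B=CN+\mu$, $\gamma N\to\infty$, and
\begin{equation}\label{eq:params}
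\mu=O(\gamma N),\qquad 2\ln(1/\gamma)\sim\ln L,\qquad\sigma\sqrt{L\ln L}=\mu+(1+o(1))\gamma N .
\end{equation}

It suffices to consider a code with $\Delta<K/(2(C-2\gamma))$. Let $\tau$ be any multiple of $N$ large enough that $\rho\ge C-2\gamma$ and $\tau\ge KN$. Divide $[1:\tau]$ into frames of $N$ slots and choose one uniformly. Let $\m$ be the $KN$ updates stamped in this frame. Let $\Omega$ consist of the frame index and all other updates with stamps at most $\tau+n$. Let $X_1,\dots,X_L$ be the $L$ packets sent from the start of the frame. For $\Buf(n)$, let $Z$ be the state at the end of the frame. By stationarity, this is the setting of Theorem~\ref{thm:oneshot}.

In each class, every other packet sent up to slot $\tau$ is a function of $(\Omega,Z)$. So every update of the frame that the destination knows by time $\tau$ belongs to $D$. Let $D_i$ be the set of stamps $s$ such that $\m_{i,s}$ belongs to the set $D$ of its frame. These sets satisfy the assumptions of Lemma~\ref{lem:regular}, and \eqref{eq:count} gives
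\[
C-2\gamma\le\rho\le\lambda=\frac{\E|D|}{N}+\frac K\tau\le C+\frac{\mu+1}{N}=C+O(\gamma).
\]
The sum of variances in Lemma~\ref{lem:regular} equals $\tau V/N$. Therefore
\begin{equation}\label{eq:V}
V\le c\gamma N .
\end{equation}
Apply Theorem~\ref{thm:oneshot} with $\varepsilon=c\gamma$. By \eqref{eq:params},
\[
\rho N\le\E|D|+1\le CN+\mu+1-(1-o(1))\sigma\sqrt{L\ln L}=CN-(1-o(1))\gamma N .
\]
This bounds $\Delta(\tau)=K/(2\rho)$ from below for all large multiples $\tau$ of $N$, and the theorem follows.
\end{proof}

\subsection{Optimal $\AoI$ and Coding Gain}
The two bounds match, and they also determine the best dimension in the scheme of \cite{SM}. Let $\mathscr K(n)$ be any minimizer of $\Delta_{\MDS}(k,n)$ over $1\le k\le n$.

\begin{theorem}\label{thm:main}
Fix a $\GE$ channel with $0<\alpha,\beta,\cP<1$. Let $n\to\infty$, where $K$ and $q\ge2$ may depend on $n$.

(a) For each of $\Blk(n)$, $\Win(n)$ and $\Buf(n)$, with $\gamma$ as in \eqref{eq:gamma}, if $K\gamma^3\to\infty$ then
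\begin{equation}\label{eq:main}
\Delta^\star=\frac{K}{2\big(1-\cP-(1+o(1))\gamma\big)} .
\end{equation}

(b) If $q\ge n$ is a prime power and $K\ge n^{3/2}$, then $\Delta_{\MDS}(\mathscr K(n),n)$ also has the form \eqref{eq:main} with $\gamma=\gamma_{\Blk}$, and
\[
\mathscr K(n)=n(1-\cP)-(1+o(1))\,\sigma\sqrt{n\ln n}.
\]
\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

For (b), systematic $\MDS$ codes exist for every $k$. Put $\gamma=\gamma_{\Blk}$, fix $b>1$, and take $k=\lfloor n(C-b\gamma)\rfloor$. A block fails only if $U_n>b\gamma n$. By \eqref{eq:ville} with $\theta=b\gamma/\sigma^2$, we get $p_f\le n^{-b^2/2+o(1)}=o(\gamma)$. Also $d\le n=o(K\gamma)$. Since $b>1$ is arbitrary, Lemma~\ref{lem:periodic} and Theorem~\ref{thm:lower} give the claim on the $\AoI$.

Now let $k=\mathscr K(n)$. At most $k$ updates per block are ever known. Letting $\tau\to\infty$ in the inequality $\lambda\ge\rho$ of Lemma~\ref{lem:regular} gives $k/n\ge C-(1+o(1))\gamma$.

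For the reverse inequality, let $f(\be)$ be the fraction of the $k$ updates that are lost under the pattern $\be$. Each of them is recovered with probability at least $C$, so $V\ge Ck\,\E f(\sE)$. The code has $\Delta<K/(2(C-2\gamma))$ for large $n$, so \eqref{eq:V} applies and gives $\E f(\sE)=O(\gamma)$.

Suppose that $k\ge n(C-b\gamma)$ for a fixed $0<b<1$ and infinitely many $n$. Fix $b'\in(b,1)$ and $\eta>0$ with $(1+\eta)b'^2<1$, and use Lemma~\ref{lem:tilt} with $\theta=b'\gamma/\sigma^2$. With probability $1-o(1)$ we have $U_n^*>b\gamma n$, so fewer than $k$ packets arrive. Every erased update is then lost, because any $k$ packets of an $\MDS$ codeword are independent and uniform. By \eqref{eq:couple}, $\E f(\sE^*)\ge\cP-o(1)$. Now \eqref{eq:change} gives $\E f(\sE)\ge(\cP-o(1))\,n^{-(1+\eta)b'^2/2}$, which contradicts $\E f(\sE)=O(\gamma)$.
\end{proof}

Since $1/K=o(\gamma)$ in part (a), dividing the expression in Lemma~\ref{lem:uncoded} by \eqref{eq:main} gives the coding gain.

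\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}(a), the maximum coding gain in each class is
\[
\mathscr G_c\triangleq\frac{\Delta_{\mathsf{Uncoded}}}{\Delta^\star}=1+\cP-(1+o(1))\,\frac{1+\cP}{1-\cP}\,\gamma .
\]
\end{corollary}

\begin{thebibliography}{99}
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, 2021.
\bibitem{SM} S.~Singhvi and P.~D. Mankar, ``Coding gain for age of information in a multi-source system with erasure channel,'' arXiv:2212.11489.
\bibitem{YNSZ} R.~D. Yates, E.~Najm, E.~Soljanin, and J.~Zhong, ``Timely updates over an erasure channel,'' in \emph{IEEE ISIT}, 2017.
\bibitem{NTN} E.~Najm, E.~Telatar, and R.~Nasser, ``Optimal age over erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~9, 2022.
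\bibitem{CB} X.~Chen and S.~Saeedi Bidokhti, ``Benefits of coding on age of information in broadcast networks,'' in \emph{IEEE ITW}, 2019.
\bibitem{Tang} Z.~Tang, N.~Yang, P.~Sadeghi, and X.~Zhou, ``The age of information of short-packet communications: Joint or distributed encoding?'' arXiv:2111.02638.
\bibitem{AW} Y.~Altu\u{g} and A.~B. Wagner, ``Moderate deviations in channel coding,'' arXiv:1208.1924.
\bibitem{HW} M.~Hayashi and S.~Watanabe, ``Finite-length analyses for source and channel coding on Markov chains,'' arXiv:1309.7528.
\bibitem{LTK} S.-H. Lee, V.~Y.~F. Tan, and A.~Khisti, ``Exact moderate deviation asymptotics in streaming data transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{Vit} A.~J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~2, 1967.
\bibitem{For} G.~D. Forney, ``Convolutional codes II. Maximum-likelihood decoding,'' \emph{Inf. Control}, vol.~25, 1974.
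\bibitem{Su} P.-W. Su, Y.-C. Huang, S.-C. Lin, I.-H. Wang, and C.-C. Wang, ``Random linear streaming codes in the finite memory length and decoding deadline regime, Part I: Exact analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{Huang} K.~Huang, W.~Guan, X.~Wang, J.~Zhang, and K.~Cai, ``On the analysis of random linear streaming codes in stochastic channels,'' arXiv:2509.01894.
\bibitem{KOP} Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' arXiv:1902.07979.
\bibitem{RP} H.~Roozbehani and Y.~Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263.
\bibitem{Asm} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{Har} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
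\bibitem{EKZ} R.~Eldan, F.~Koehler, and O.~Zeitouni, ``A spectral condition for spectral gap: Fast mixing in high-temperature Ising models,'' \emph{Probab. Theory Relat. Fields}, vol.~182, 2022.
\bibitem{CE} Y.~Chen and R.~Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{IEEE FOCS}, 2022.
\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\bibitem{XR} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
\bibitem{Win} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, 2016.
\bibitem{AKB} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.
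\end{thebibliography}
\end{document}
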